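\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LK}{\ensuremath{\mathit{LK}}}
\newcommand{\MLK}{\ensuremath{\mathit{MLK}}}
\newcommand{\OTAB}{\ensuremath{\mathit{OTAB}}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\vM}{\vdash_M}
\newcommand{\ol}[1]{\overline{#1}}

\title{A Short Simulation of Tableaux by Sequents\\ for Minimal Entailment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyersdorff and Chew (2014) proved that Olivetti's sequent calculus \MLK{}
for propositional minimal entailment p-simulates his tableau system \OTAB.
We give a short, self-contained proof of this theorem. Each ignorable branch
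is accounted for by one negative clause, which \MLK{} derives from the
antecedent alone. The rest of the tableau is then translated classically, in
the succedent, while the antecedent stays fixed. A tableau of size $k$ yields
an \MLK-proof of size $O(k^4)$ with no \LK-cuts. As in the original
simulation, this proof uses M-cut and may reuse lines. We also give an
elementary exponential separation of the two systems.
\end{abstract}

\section{Introduction}

A set of formulae minimally entails a conclusion if the conclusion holds in
all of its inclusion-minimal models. This is the basic case of
circumscription \citep{McC80}. The relation is non-monotonic, since a new
premise can create new minimal models. \citet{Oli92} gave two calculi for its
propositional version, the sequent calculus \MLK{} and a tableau system now
called \OTAB, and asked how they are related. \citet{BC14} answered the
question by showing that \MLK{} p-simulates \OTAB{} and that the converse
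fails. In a companion paper they compared \MLK{} with two further calculi
\citep{BC14b}.

Two obstacles stand in the way of a simulation. A branch of an \OTAB{}
tableau may be discarded because of another branch, which may itself be
discarded because of a third. Also, \MLK{} has no unrestricted weakening on
the left, so a sequent derived for one branch cannot simply be used on
another. The proof of \citet{BC14}, the only earlier one we know of, follows
each chain of references to its end. It annotates every node with the
references that leave its subtree, and discharges them at the nodes where the
branches concerned meet. This takes two inductive definitions and eight
lemmas before the main induction begins.

Our contribution is a proof that needs none of this bookkeeping. It rests on
one observation: if the set of atoms $P$ is a model of $\Gamma$ and
$a\notin P$, then no minimal model of $\Gamma$ contains $P\cup\{a\}$. In
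other words, the sequent
\[
  \Gamma\vM \neg P,\neg a \tag{$*$}
\]
is true. It does not matter whether $P$ is minimal, so there are no chains to
follow. To exploit $(*)$, we represent every branch by a sequent with the
\emph{same} antecedent $\Gamma$, whose succedent says that some node of the
branch is false. For an ignorable branch that is not closed, this sequent is
a weakening of an instance of $(*)$. All other steps are classical.

Several ingredients are known. Reading a tableau as a one-sided sequent
derivation is standard, as is Hintikka's induction along a completed branch;
cf.\ \citet{Smu68}. Negative clauses are used to exclude non-minimal models
in the extended generalised closed world assumption \citep{YH85} and in
minimal model generation \citep{BY00}. From Lemmas~11 and~12 of \citet{BC14}
we take the device of starting from the atoms of a completed branch and
enlarging the antecedent one formula at a time by cautious monotonicity
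(for this principle see \citealp{KLM90}). What is new is the combination of
$(*)$ with a fixed antecedent, which removes the annotations and treats both
kinds of ignorable branch alike. No lemma of \citet{BC14} is assumed, and the
simulation uses neither soundness nor completeness of Olivetti's calculi.

Sections~\ref{sec:prelim} and~\ref{sec:calculi} fix notation and describe the
calculi. Section~\ref{sec:sim} contains the simulation, and
Section~\ref{sec:sep} a direct proof of the separation.
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Formulae are built from atoms with $\bot,\top,\neg,\vee,\wedge,\to$. A
\emph{literal} is an atom or a negated atom. For a set $\Sigma$ of formulae we
write $\neg\Sigma=\{\neg A\mid A\in\Sigma\}$.

\paragraph{Minimal Entailment.}
An assignment is identified with the set of atoms it makes true. A model of
$\Gamma$ is \emph{minimal} if no proper subset of it is a model of $\Gamma$.
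For finite sets of formulae $\Gamma$ and $\Delta$, the sequent
$\Gamma\vdash\Delta$ is true if each model of $\Gamma$ satisfies some member
of $\Delta$. The sequent $\Gamma\vM\Delta$ is true if each minimal model does.
Commas in sequents denote unions, which need not be disjoint.

\paragraph{Proof Complexity.}
A proof system $f$ \emph{p-simulates} a proof system $g$ if a polynomial-time
algorithm turns each $g$-proof into an $f$-proof of the same statement
\citep{CR79}. As in \citet{BC14}, a line of a sequent proof may serve as a
premise more than once. The \emph{size} of a proof or tableau is its number of
symbols, with each atom counted as one symbol.

By \LK{} we mean the propositional sequent calculus of \citet{Gen35}. It has
the axioms $A\vdash A$ (for every formula $A$), $\bot\vdash{}$ and
${}\vdash\top$, weakening by any finite set on either side, the left and right
introduction rules for the connectives, and cut. We use the classical fact
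that every true sequent $\Gamma\vdash\Delta$ has a cut-free \LK-proof.

\section{Olivetti's calculi for minimal entailment}\label{sec:calculi}

We follow the formulation of both systems in \citet{BC14}. The calculus
\MLK{} extends \LK{} by an axiom and rules for $\vM$. Figure~\ref{fig:MLK}
lists all of these that we use. Cautious monotonicity, the rule
$(\bullet{\vM})$, is needed only in the form shown, which adds a single
formula.

\begin{figure}[ht]
\[
\begin{array}{cc}
\dfrac{}{\Theta\vM\neg p}\ ({\vM})
&
\dfrac{\Theta\vdash\Sigma}{\Theta\vM\Sigma}\ ({\vdash}{\vM})
\\[3.5ex]
\dfrac{\Theta\vM\Sigma,A\qquad A,\Theta\vM\Lambda}
      {\Theta\vM\Sigma,\Lambda}\ (\text{M-cut})
&
\dfrac{\Theta\vM A\qquad\Theta\vM\Sigma}{\Theta,A\vM\Sigma}\ (\bullet{\vM})
\\[3.5ex]
\dfrac{\Theta\vM\Sigma,A\qquad\Theta\vM\Sigma,B}
      {\Theta\vM\Sigma,A\wedge B}\ ({\vM}\wedge)
&
\dfrac{A,\Theta\vM\Sigma}{\Theta\vM\Sigma,\neg A}\ ({\vM}\neg)
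\end{array}
\]
\caption{The part of \MLK{} used beyond \LK. The axiom requires that the atom
$p$ has no positive occurrence in $\Theta$. In our applications $p$ does not
occur in $\Theta$ at all.}
\label{fig:MLK}
\end{figure}

The nodes of an \OTAB{} tableau carry \emph{signed formulae} $TA$ and $FA$,
read as `$A$ is true' and `$A$ is false'. Figure~\ref{fig:ab} defines the
signed formulae of type $\alpha$ and $\beta$ and their \emph{components}. In
each row, $\alpha$ holds exactly when both components hold, and $\beta$ holds
exactly when at least one does. The components of a formula have the same
sign as the formula and are shorter.

\begin{figure}[ht]
\[
\begin{array}{|l|l|l|}
\hline
\alpha&\alpha_1&\alpha_2\\ \hline
T(A\wedge B)&TA&TB\\
F\neg(A\wedge B)&F\neg A&F\neg B\\
T\neg(A\vee B)&T\neg A&T\neg B\\
F(A\vee B)&FA&FB\\
T\neg(A\to B)&TA&T\neg B\\
F(A\to B)&F\neg A&FB\\
T\neg\neg A&TA&TA\\
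F\neg\neg A&FA&FA\\ \hline
\end{array}
\qquad
\begin{array}{|l|l|l|}
\hline
\beta&\beta_1&\beta_2\\ \hline
T(A\vee B)&TA&TB\\
F\neg(A\vee B)&F\neg A&F\neg B\\
T\neg(A\wedge B)&T\neg A&T\neg B\\
F(A\wedge B)&FA&FB\\
T(A\to B)&T\neg A&TB\\
F\neg(A\to B)&FA&F\neg B\\ \hline
\end{array}
\]
\caption{Signed formulae and their components.}
\label{fig:ab}
\end{figure}

A tableau for $\Gamma\vM\Delta$ grows from an \emph{initial branch} that lists
$T\gamma$ for $\gamma\in\Gamma$ and $F\delta$ for $\delta\in\Delta$. Each step
picks a branch and a node of type $\alpha$ or $\beta$ not yet marked on it,
marks the node on that branch, and
\begin{itemize}
\item[(A)] for type $\alpha$, appends $\alpha_1$ and $\alpha_2$ to the branch;
\item[(B)] for type $\beta$, splits the branch in two, appending $\beta_1$ to
one copy and $\beta_2$ to the other.
\end{itemize}
Let $\At(\B)$ be the set of atoms $p$ with $Tp$ on the branch $\B$. The branch
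$\B$ is called
\begin{itemize}
\item \emph{completed} if each of its unmarked nodes is a signed literal;
\item \emph{closed} if, for some $A$, it contains $TA$ and $T\neg A$ (in which
case it is \emph{$T$-closed}), or $FA$ and $F\neg A$, or $TA$ and $FA$;
\item \emph{ignorable of type~1} if it is completed and contains $F\neg a$ for
an atom $a\notin\At(\B)$;
\item \emph{ignorable of type~2} if $\At(\B')\subsetneq\At(\B)$ for some
branch $\B'$ of the tableau that is completed and not $T$-closed.
\end{itemize}
An \OTAB-proof is a tableau all of whose branches are closed or
ignorable.\footnote{This definition gives the constants no special role. One
may prefer to count them and their negations as literals, to call a branch
$T$-closed if it contains $T\bot$ or $T\neg\top$, and closed if it contains
$F\top$ or $F\neg\bot$. The additional base cases in Lemma~\ref{lem:clause}
and Theorem~\ref{thm:sim} then follow from the \LK-provable sequents
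${}\vdash\top$, ${}\vdash\neg\bot$ and ${}\vdash\neg\neg\top$ by weakening and
$({\vdash}{\vM})$.}

\section{Simulating \OTAB{} by \MLK}\label{sec:sim}

A formula in the succedent can be replaced by its classical consequences. We
use this in the form of the derived rule
\[
  \frac{\Theta\vM\Sigma,A\qquad A,\Theta'\vdash\Lambda}
       {\Theta\vM\Sigma,\Lambda}\ (\mathrm{R})
  \qquad\text{where }\Theta'\subseteq\Theta .
\]
It abbreviates three steps: weaken the right premise in \LK{} to
$A,\Theta\vdash\Lambda$, apply $({\vdash}{\vM})$, and apply (M-cut).

\begin{definition}
Put $\ol{TA}=\neg A$ and $\ol{FA}=A$. For a branch $\B$ put
$\ol{\B}=\{\ol{X}\mid X\text{ is on }\B\}$.
\end{definition}

Thus $\ol{X}$ says that the signed formula $X$ fails. The first lemma restates
Figure~\ref{fig:ab} in terms of sequents.

\begin{lemma}\label{lem:table}
The following sequents, for $i=1,2$, have cut-free \LK-proofs with a constant
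number of lines, each of size linear in the sequent.
\begin{enumerate}
\item[(a)] For $TA$ with components $TA_1$ and $TA_2$: the sequent
$A_1\wedge A_2\vdash A$ if $TA$ has type $\alpha$, and $A_i\vdash A$ if it has
type $\beta$.
\item[(b)] For all signed formulae $\alpha$ and $\beta$ of the respective
types: $\ol{\alpha_i}\vdash\ol{\alpha}$ and
$\ol{\beta_1}\wedge\ol{\beta_2}\vdash\ol{\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard the letters in Figure~\ref{fig:ab} as atoms. This leaves finitely many
sequents. They are true, because $\alpha$ is equivalent to the conjunction and
$\beta$ to the disjunction of its components. Fix a cut-free proof of each and
substitute formulae for the atoms.
\end{proof}

Next we derive the clause $(*)$. From now on, fix a tableau of size $k$ for
$\Gamma\vM\Delta$.

\begin{lemma}\label{lem:clause}
Let $\B$ be a completed branch that is not $T$-closed, let $P=\At(\B)$, and
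let $a\notin P$ be an atom. Then we can construct an \MLK-proof of
$\Gamma\vM\neg P,\neg a$ with $O(k^2)$ lines, each of size $O(k)$.
\end{lemma}

\begin{proof}
We first derive $P\vM A$ for each $TA$ on $\B$, by induction on the length of
$A$.

\textbf{Base Case} ($A$ is a literal): If $A$ is an atom, then $A\in P$. We
weaken $A\vdash A$ to $P\vdash A$ and apply $({\vdash}{\vM})$. If $A=\neg q$,
then $q\notin P$ because $\B$ is not $T$-closed, so $P\vM\neg q$ is an axiom.

\textbf{Inductive Step:} If $A$ is not a literal, then $TA$ is marked, since
$\B$ is completed. If $TA$ has type $\alpha$, both components lie on $\B$, so
the induction hypothesis and $({\vM}\wedge)$ give $P\vM A_1\wedge A_2$. If it
has type $\beta$, some component $TA_i$ lies on $\B$, so we have $P\vM A_i$.
In both cases (R) and Lemma~\ref{lem:table}(a) give $P\vM A$.

\smallskip
Now write $\Gamma=\{\gamma_1,\dots,\gamma_m\}$ and put $\gamma_{m+1}=\neg a$.
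We have just derived $P\vM\gamma_j$ for $j\le m$, and $P\vM\gamma_{m+1}$ is an
axiom. For $i=1,\dots,m$ in turn, and for all $j$ with $i<j\le m+1$, infer
\[
  \frac{P,\gamma_1,\dots,\gamma_{i-1}\vM\gamma_i\qquad
        P,\gamma_1,\dots,\gamma_{i-1}\vM\gamma_j}
       {P,\gamma_1,\dots,\gamma_i\vM\gamma_j}\ (\bullet{\vM}).
\]
The last conclusion is $P,\Gamma\vM\neg a$. One application of $({\vM}\neg)$
for each atom of $P$, keeping $\Gamma$ in the antecedent, gives
$\Gamma\vM\neg P,\neg a$.

The induction takes $O(1)$ lines per node of $\B$, and the remainder takes
$\binom{m+1}{2}+|P|$ lines. Every line has size $O(k)$.
\end{proof}

\begin{theorem}\label{thm:sim}
\MLK{} p-simulates \OTAB. More precisely, an \OTAB-proof of $\Gamma\vM\Delta$
of size $k$ can be turned in polynomial time into an \MLK-proof of
$\Gamma\vM\Delta$ of size $O(k^4)$ whose only cuts are M-cuts.
\end{theorem}

\begin{proof}
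Consider the branches present at any stage in the construction of the given
tableau. There are at most $k$ of them, as each is determined by its last
node. For each such branch $\B$ we derive
\[
  \Gamma\vM\ol{\B},
\]
by induction from the leaves towards the root.

\textbf{Base Case} ($\B$ is a branch of the final tableau): If $\B$ is closed,
then $\ol{\B}$ contains a formula $C$ together with $\neg C$. From $C\vdash C$
we get ${}\vdash C,\neg C$. We weaken this to $\Gamma\vdash\ol{\B}$ and apply
$({\vdash}{\vM})$.

Otherwise $\B$ is ignorable and not $T$-closed. For type~1, let $\B'=\B$ and
take $a\notin\At(\B)$ with $F\neg a$ on $\B$. For type~2, take $\B'$ as in the
definition and any $a\in\At(\B)\setminus\At(\B')$. In both cases $\B'$ is
completed and not $T$-closed, and $a\notin\At(\B')$. Hence
Lemma~\ref{lem:clause} yields
\[
  \Gamma\vM\neg\At(\B'),\neg a .
\]
This succedent is a subset of $\ol{\B}$, because $\At(\B')\subseteq\At(\B)$
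and $\ol{F\neg a}=\ol{Ta}=\neg a$. So (R) with the weakened axiom
$\neg a\vdash\ol{\B}$ gives $\Gamma\vM\ol{\B}$.

\textbf{Inductive Step:} We distinguish the rule by which $\B$ was extended.

\emph{Case 1.} Rule (A) was applied to $\alpha$ on $\B$. The induction
hypothesis gives $\Gamma\vM\ol{\B},\ol{\alpha_1},\ol{\alpha_2}$. Two
applications of (R) with Lemma~\ref{lem:table}(b) replace $\ol{\alpha_1}$ and
$\ol{\alpha_2}$ by $\ol{\alpha}$, which already belongs to $\ol{\B}$.

\emph{Case 2.} Rule (B) was applied to $\beta$ on $\B$. The induction
hypothesis gives $\Gamma\vM\ol{\B},\ol{\beta_1}$ and
$\Gamma\vM\ol{\B},\ol{\beta_2}$, and $({\vM}\wedge)$ gives
$\Gamma\vM\ol{\B},\ol{\beta_1}\wedge\ol{\beta_2}$. Now (R) with
Lemma~\ref{lem:table}(b) replaces the conjunction by $\ol{\beta}$, which
already belongs to $\ol{\B}$.

\smallskip
For the initial branch we have derived $\Gamma\vM\neg\Gamma,\Delta$. For each
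$\gamma\in\Gamma$ we obtain $\neg\gamma,\gamma\vdash{}$ from the axiom
$\gamma\vdash\gamma$ and apply (R). This leaves $\Gamma\vM\Delta$.

Lemma~\ref{lem:clause} is used at most $k$ times, and all other steps together
take $O(k)$ lines. So there are $O(k^3)$ lines, each of size $O(k)$, and none
is inferred by an \LK-cut. Each pair $\B',a$ is found by scanning the tableau,
and all other steps are explicit, so the construction runs in polynomial time.
\end{proof}

\section{Separating \OTAB{} and \MLK}\label{sec:sep}

\citet{BC14} rule out the converse simulation with a lower bound of
\citet{DAg92} for classical tableaux, which gives $n!$ branches for formulae
with $2^n$ clauses. A direct argument gives a larger gap. Its antecedent is
the standard example of a theory with $2^n$ minimal models, which to our
recollection also appears in a lower bound of \citet{BC14b} for a different
calculus.

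\begin{theorem}
For distinct atoms $p_1,q_1,\dots,p_n,q_n,r$, the sequent
\[
  p_1\vee q_1,\ \dots,\ p_n\vee q_n\ \vM\ \neg r
\]
has a one-line \MLK-proof, while each of its \OTAB-proofs has $2^n$ branches.
\end{theorem}

\begin{proof}
The sequent is an instance of the axiom $({\vM})$.

In a tableau for it, a branch consists of the initial nodes and at most one of
$Tp_i$, $Tq_i$ for each $i$. So no branch is closed. Every branch $\B$ has
$|\At(\B)|\le n$, with equality if $\B$ is completed, so no branch is
ignorable of type~2. In a proof, every branch is therefore ignorable of
type~1, and in particular completed. It thus passes through exactly $n$ binary
splits, and so there are $2^n$ branches.
\end{proof}

\section{Conclusion}\label{sec:concl}

The simulation shows that an \OTAB-proof amounts to a classical tableau
together with one negative clause for each branch that is not closed. Each
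clause is certified by a single model of the antecedent, read off from a
completed branch. Whether that model is minimal, whether it satisfies the
succedent, and where its branch lies in the tableau are all irrelevant. This
is why the references between branches can be handled one at a time. The axiom
of \MLK{} and cautious monotonicity are needed only to derive these clauses.

\end{document}
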